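# Limits on Forecasting the Minimal Investment Risk with Budget and Investment Concentration Constraints in Gaussian Factor Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shinzato's formula predicts the minimal investment risk of $N$ independent Gaussian assets over $p=\alpha N$ scenarios, under a budget constraint and an investment concentration $\tau>1$. We determine how far this prediction extends to Gaussian markets whose covariance is the identity plus $K=N^{o(1)}$ unknown factors, and whose equally weighted portfolio has bounded risk per asset. For $\alpha>1-1/\tau$ and $K/\log N\to\kappa\in[0,\infty]$, we find the exact minimax exponent for forecasting the minimal risk from a fraction $f<1$ of the scenarios. The exponent is $1/2$ if and only if $f\ge1-1/\tau$ or $\kappa=0$. Otherwise it is a ratio of elliptic integrals depending on $\kappa$, which equals $(2/\pi)\arctan[(f\tau/(\tau-1))^{1/4}]$ at $\kappa=\infty$. In contrast, for fixed $K$ and any $\alpha>0$, the minimal expected risk of the operations research approach has minimax error of order $N^{-1/(4K)}$, even when all scenarios are observed.

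PACS numbers: 89.65.Gh, 89.90.+n, 02.50.-r

## I. Introduction

The mean-variance model of Markowitz [1] is the starting point of the theory of diversified investment. Its behavior when the numbers of assets and scenarios are comparable has been studied in both statistical physics and statistics. Pafka and Kondor related predicted, realized and true risk through the scenario ratio [2]. Ciliberti and Mézard applied replica analysis to risk minimization [3], and El Karoui quantified the underestimation of risk under linear constraints [4]. Shinzato examined the self-averaging of the minimal investment risk [5], computed this risk under budget and investment concentration constraints [6], and treated a single-factor market [7]. Fyodorov and Tublin studied the closely related least-squares problem on a sphere [8].

However, the formula of Ref. [6] predicts the minimal risk only because the distribution of the return rates is known. If common factors are present, their effect must be learned from scenarios. Kong and Valiant showed that the optimal population risk of a linear predictor can be estimated from fewer samples than dimensions [9], and Hong et al. proposed estimators of quadratic forms of the precision matrix in that regime [10]. Two recent works are closest to our question. Lu used the two-constants theorem to express a minimax exponent in proportional-dimensional regression through a harmonic measure, for covariances with bounded condition number [11]. Reference [12] found a sharp exponent for extrapolating a ridge bias curve that is observed with a uniform error.

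Our purpose is to find the best possible accuracy of a forecast of the minimal risk in a Gaussian market with $K=N^{o(1)}$ unknown factors, unit residual variances and bounded equal-weight risk. In the range where the risk of Ref. [6] is positive, we show that the concentration constraint sets a critical fraction $1-1/\tau$ of the scenarios, and we compute the exponent below it as a function of $K/\log N$. For fixed $K$, we also find the minimax rate for the minimal expected risk. To our knowledge, neither the threshold nor the dependence on $K$ was known.

The role of harmonic measure in extrapolation is classical [13], and its appearance here for $K\gg\log N$ parallels Ref. [11]. For $K$ of order $\log N$, however, the two-constants theorem no longer gives the answer. We replace it by an inequality that counts poles, and match this inequality by markets with the permitted number of factors. The construction borrows moment matching [14], the weak detectability of subcritical factors [15,16], and extremal functions of Chebyshev–Zolotarev type [17]. The rate for fixed $K$ is analogous to rates for finite mixtures [18].

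Section II sets up the model and states the results, and Section III proves them. Section IV evaluates the exponent numerically. The last section gives a summary and open problems.

## II. Mean-Variance Model with Two Constraints and Unknown Factors

Let the return rate vectors $x_1,\dots,x_p\in\mathbf R^N$, with $p=\lfloor\alpha N\rfloor$, be independent with law $\mathcal N(0,\Sigma)$. A portfolio $w$ has investment risk $\frac1{2N}\sum_\mu(w^{\rm T}x_\mu)^2$. It must satisfy $\sum_iw_i=N$ and $\sum_iw_i^2=N\tau$, where $\tau>1$. Put
$$y=w/\sqrt N,\qquad e=(1,\dots,1)^{\rm T}/\sqrt N,\qquad J_n=\frac1N\sum_{\mu\le n}x_\mu x_\mu^{\rm T}.$$
The minimal investment risk per asset and the minimal expected risk per asset are
$$\varepsilon=\frac12\min y^{\rm T}J_py,\qquad \varepsilon^{\rm OR}=\frac p{2N}\min y^{\rm T}\Sigma y,$$
where both minima are over $e^{\rm T}y=1$, $|y|^2=\tau$. For $\Sigma=I$ and $\alpha>1-1/\tau$, Ref. [6] obtained
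$$\varepsilon\to\tfrac12\left(\sqrt{\alpha\tau}-\sqrt{\tau-1}\right)^2,\qquad \varepsilon^{\rm OR}\to\alpha\tau/2.\tag{1}$$

We consider the class $\mathcal M$ of markets
$$\Sigma=I+H,\qquad H\succeq0,\qquad {\rm rank}\,H\le K,\qquad e^{\rm T}He\le L.\tag{2}$$
Here $L>0$ is fixed and $1\le K=N^{o(1)}$. The last condition bounds the risk of the equally weighted portfolio. Individual factors may be arbitrarily strong. Throughout, $O_P(\delta_N)$ denotes a quantity whose ratio to $\delta_N$ is tight, uniformly over $\mathcal M$.

Fix $f\in(0,1)$. A *forecast* $\hat\varepsilon$ is a measurable function of the first $n=\lfloor fp\rfloor$ scenarios. It may depend on $\alpha,\tau,f,K,L$, but not on $H$. An exponent $\gamma$ is *attainable* if some sequence of forecasts satisfies
$$\sup_{\mathcal M}P\left(|\hat\varepsilon-\varepsilon|>N^{-\gamma}\right)\to0.$$
Let $\gamma_*$ be the supremum of the attainable exponents.

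For $0<b\le1$ define
$$\mathcal I_b(r)=\int_0^r\frac{dx}{\sqrt{x(x+b)(1+bx)}},\qquad \omega_b(r)=\frac{\mathcal I_b(r)}{\mathcal I_b(1)}.$$
In particular, $\omega_1(r)=\frac4\pi\arctan\sqrt r$. For $b<1$ define also
$$\Lambda_b=\int_0^b\frac{dx}{\sqrt{x(b-x)(1-bx)}},\qquad M(b)=\frac{\pi\,\mathcal I_b(1)}{\Lambda_b}.$$
The function $M$ is continuous and decreases strictly from $\infty$ to $0$.

**Theorem 1.** *Let $\alpha>1-1/\tau$, $f\in(0,1)$ and $K/\log N\to\kappa\in[0,\infty]$. Put*
$$r=\sqrt{\frac{f}{1-1/\tau}}.$$
*For the Gaussian markets (2), the following hold.*

1. *If $r\ge1$ or $\kappa=0$, then $\gamma_*=1/2$.*
2. *If $r<1$ and $0<\kappa<\infty$, then $\gamma_*=\omega_b(r)/2<1/2$, where $b$ solves $M(b)=1/(4\kappa)$.*
3. *If $r<1$ and $\kappa=\infty$, then $\gamma_*=\frac2\pi\arctan\sqrt r<1/2$.*

**Theorem 2.** *Fix $K\ge1$ and $\alpha>0$, and let all $p$ scenarios from a Gaussian market (2) be observed. Some estimator of $\varepsilon^{\rm OR}$ has error $O_P(N^{-1/(4K)})$. If $\delta_N\to0$, no estimator has error at most $\delta_NN^{-1/(4K)}$ with probability tending to one uniformly over $\mathcal M$.*

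The classes (2) increase with $K$. Hence, when $K\to\infty$, no estimator of $\varepsilon^{\rm OR}$ achieves any positive exponent.

## III. Minimax Analysis

The positive constants $c,C$ may depend on fixed parameters, but not on $N$ or on the market.

### A. Spectral representation of the risk

Choose a subspace $V$ of dimension $K+1$ that contains $e$ and the range of $H$. Let $h_0=0,h_1,\dots,h_K$ be the eigenvalues of $H$ on $V$, and let $c_j$ be the squared components of $e$ in an orthonormal eigenbasis. We call $\rho=\sum_jc_j\delta_{h_j}$ the *spectral measure*, and keep all its nodes $h_j$ even when $c_j=0$. Set
$$G_\rho(s)=\int\frac{d\rho(h)}{h+s}=e^{\rm T}(H+s)^{-1}e,\qquad B_\rho(s)=\frac1{G_\rho(s)}-s.$$
For $s>0$,
$$B_\rho(s)=\min_{e^{\rm T}y=1}\left[y^{\rm T}Hy+s(|y|^2-1)\right].$$
Since $|y|\ge1$, the function $B_\rho$ is nondecreasing, and
$$0\le B_\rho\le\int h\,d\rho\le L.\tag{3}$$

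For $a>0$ let ${\rm MP}_a$ be the Marchenko–Pastur law of mean $a$. Its support $S_a$ is the interval $[\lambda_-,\lambda_+]$, where $\lambda_\pm=(1\pm\sqrt a)^2$, together with $0$ if $a<1$. Put
$$z_a(s)=(a-1/s)(1-s).$$
For $|s|>1/\sqrt a$ and $s\ne1/a$, we have $z_a(s)\notin S_a$, and the Stieltjes transform is
$$\int\frac{d{\rm MP}_a(\lambda)}{\lambda-z_a(s)}=\frac1{as-1}.\tag{4}$$

We use one standard fact from random matrix theory.

**Fact.** *Let $Z$ be an $N'\times n$ standard Gaussian matrix, with $0\le N-N'\le N^{1/4}$ and $n=aN+O(1)$, and let $W=ZZ^{\rm T}/N$. Fix a complex neighborhood $\Omega$ of $S_a$. With probability tending to one, the spectrum of $W$ lies in $\Omega$, and every bounded analytic $\varphi$ on $\Omega$ satisfies*
$$\Big|N^{-1}{\rm tr}\,\varphi(W)-\int\varphi\,d{\rm MP}_a\Big|\le N^{-1/2}\sup_\Omega|\varphi|.$$

This follows from the convergence of the extreme eigenvalues and the $O_P(1/N)$ fluctuation of the Stieltjes transform on contours around the support [19]. Adjusting the aspect ratio and the normalization costs $O(N^{-3/4})$.

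**Lemma 1.** *Let $n=aN+O(1)$, let $\mathcal A\subset\{|s|>1/\sqrt a\}$ be compact, and let $W$ be the block of $J_n$ on $V^\perp$. With probability tending to one, for $s\in\mathcal A\setminus\{1/a\}$, the Schur complement of $W-z_a(s)$ in $J_n-z_a(s)$ is the operator on $V$*
$$(a-1/s)\left[H+s+\Sigma^{1/2}\Delta(s)\Sigma^{1/2}\right],\qquad \sup_{\mathcal A}\|\Delta\|=O_P(K/\sqrt N).\tag{5}$$
*If $N^{-o(1)}\le\ell\le1$, the rational function $\hat G_n(s)=(a-1/s)\,e^{\rm T}(J_n-z_a(s))^{-1}e$ satisfies*
$$\sup\left\{|\hat G_n(s)-G_\rho(s)|:\ s\in\mathcal A,\ \min_j|s+h_j|\ge\ell\right\}=O_P\!\left(\frac{K}{\ell^2\sqrt N}\right).\tag{6}$$

*Proof.* On $V\oplus V^\perp$, the matrix of scenarios has blocks $\Sigma^{1/2}Z_1$ and $Z_2$, where $Z_1,Z_2$ are independent and standard Gaussian. With $z=z_a(s)$, the Schur complement is
$$N^{-1}\Sigma^{1/2}Z_1QZ_1^{\rm T}\Sigma^{1/2}-z,\qquad Q=I-N^{-1}Z_2^{\rm T}(W-z)^{-1}Z_2.$$
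Define $\Delta$ by $N^{-1}Z_1QZ_1^{\rm T}=(a-1/s)(I+\Delta)$. This gives the form (5).

Suppose first that $1/a\notin\mathcal A$. By the Fact and Eq. (4), with probability tending to one, $\|Q\|\le C$ and $N^{-1}{\rm tr}\,Q=a-1/s+O(N^{-1/2})$ on a neighborhood of $\mathcal A$. Given such a $Z_2$, each entry of $\Delta(s)$ has mean square $O(1/N)$. Each entry is analytic, so its supremum on $\mathcal A$ is at most a constant times its $L^2$ norm on that neighborhood. Summing over entries proves the bound in (5).

The point $1/a$ can belong to $\mathcal A$ only if $a<1$. In that case $Z_2^{\rm T}Z_2/N$ is bounded below, and $Q=-z(Z_2^{\rm T}Z_2/N-z)^{-1}$. Thus $\Delta$ is analytic near $1/a$, and the bound extends by the maximum principle.

Finally, put $Y=(H+s)(H+1)^{-1}$ on $V$. Then $\hat G_n=e^{\rm T}\Sigma^{-1/2}(Y+\Delta)^{-1}\Sigma^{-1/2}e$, and $G_\rho$ is the same expression with $\Delta=0$. On the set in (6) we have $\|Y^{-1}\|\le C/\ell$, and the resolvent identity gives (6). ∎

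For $\alpha>1-1/\tau$, define
$$\Psi_0(s)=(\alpha-1/s)\left(\tau-(\tau-1)s\right),\qquad \Psi_\rho(s)=\Psi_0(s)+(\alpha-1/s)B_\rho(s).$$
The strictly concave function $\Psi_0$ has its maximum at
$$s_0=\sqrt{\frac{\tau}{\alpha(\tau-1)}}>\max\left(\frac1{\sqrt\alpha},\frac1\alpha\right).$$
Fix $s_2>s_0$ with $\Psi_0(s_2)+\alpha L<\Psi_0(s_0)-1$, and let
$$\mathcal E(\rho)=\max_{s_0\le s\le s_2}\Psi_\rho(s).$$
By Eq. (3),
$$|\mathcal E(\rho)-\mathcal E(\rho')|\le C\sup_{[s_0,s_2]}|G_\rho-G_{\rho'}|.\tag{7}$$

**Lemma 2.** *If $\alpha>1-1/\tau$, then $2\varepsilon=\mathcal E(\rho)+O_P(K/\sqrt N)$.*

*Proof.* Fix $s_1$ strictly between $\max(\alpha^{-1/2},\alpha^{-1})$ and $s_0$. For $s\in[s_1,s_2]$, the point $z=z_\alpha(s)$ lies below $S_\alpha$. With probability tending to one, both $W-z$ and the complement (5) are positive definite, and hence so is $J_p-z$. By Eqs. (3) and (6), uniformly on this interval,
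$$D(z):=\min_{e^{\rm T}y=1}\left[y^{\rm T}J_py-z(|y|^2-\tau)\right]=\frac{\alpha-1/s}{\hat G_p(s)}+\tau z=\Psi_\rho(s)+O_P(K/\sqrt N).$$

Since $B_\rho$ is nonnegative and nondecreasing, $\Psi_\rho$ increases on $[s_1,s_0]$ at least as fast as $\Psi_0$. Also $\Psi_\rho(s_2)<\Psi_\rho(s_0)-1$. So, with probability tending to one, $D$ attains its maximum at an interior point of the interval. There $D'(z)=\tau-|y|^2=0$. The minimizer $y$ therefore satisfies both constraints, and $D(z)=2\varepsilon$. ∎

For $\rho=\delta_0$ this is Eq. (1). The lemma also explains the threshold. With $a=f\alpha$, the observed scenarios reveal $G_\rho$ outside the disc $|s|\le1/\sqrt a$. The risk depends on $G_\rho(s)$ for $s\ge s_0$, and
$$s_0\sqrt a=r.\tag{8}$$
When $r<1$, the function $G_\rho$ must be continued into the disc.

### B. Extrapolation with a limited number of poles

Fix $b\in(0,1)$ and write $M=M(b)$. The Schwarz–Christoffel integral
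$$\theta(\zeta)=\frac\pi{\Lambda_b}\int_0^\zeta\frac{dx}{\sqrt{x(b-x)(1-bx)}}$$
maps the upper half-plane onto a rectangle. The inversion $\zeta\mapsto1/\bar\zeta$ corresponds to reflection in its horizontal midline. Hence the upper half of the unit disc is mapped onto $(0,\pi)\times(0,M)$, and $\theta(-x)=iM\omega_b(x)$ for $0<x\le1$.

Extend $\Theta={\rm Im}\,\theta$ to the lower half-plane by $\Theta(\bar\zeta)=\Theta(\zeta)$. This function vanishes on the slit $[0,b]$ and is harmonic on the rest of the closed disc. It equals $M$ on the unit circle, and its outward flux through the circle is $2\pi$.

**Lemma 3.** *Let $\nu$ be a real signed measure on $[0,\infty)$ consisting of at most $m$ atoms $t_j$, with total variation at most $2$. Suppose that $F(\zeta)=\int d\nu(t)/(t-\zeta)$ satisfies $|F|\le\eta\le1$ on the unit circle. Fix $r_0\in(0,1)$ and $\delta>0$.*

*(a) For $0<x\le1$,*
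$$|F(-x)|\le\eta\prod_{t_j<1}\frac{1+xt_j}{x+t_j}\le\eta x^{-m}.$$

*(b) For $r_0\le x\le1$, we have $|F(-x)|\le C\eta^{\omega_1(r_0)-\delta}$.*

*(c) If $\eta\le \exp(-mM(b))$, then $|F(-x)|\le Cm\,\eta^{\omega_b(r_0)-\delta}$ for $r_0\le x\le1$.*

*The constants depend only on $r_0,\delta,b$.*

*Proof.* (a) Let $\Pi(\zeta)=\prod_{t_j<1}(\zeta-t_j)/(1-t_j\zeta)$. The maximum principle gives $|F\Pi|\le\eta$ in the disc.

(b) Let $\pi/2<\phi<\pi$. In the sector $|\arg(-\zeta)|\le\phi$, $|\zeta|\le1$, we have $|\zeta F(\zeta)|\le2/\sin\phi$. The circular arc of this sector has harmonic measure $\frac4\pi\arctan x^{\pi/(2\phi)}$ at $-x$. Apply the two-constants theorem with $\phi$ close to $\pi$.

(c) Fix a small $\delta_1>0$ with $2\delta_1<M\omega_b(r_0)$. Some level $l\in[\delta_1,2\delta_1]$ differs by at least $\delta_1/(4m)$ from $\Theta(t_j)$ for every pole in the disc. Since $\Theta$ is Lipschitz away from the slit, the curve $\{\Theta=l\}$ is at distance at least $c/m$ from all poles. Thus $|F|\le C_1m$ on this curve, for some $C_1\ge1$. Put
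$$m'=\frac{\log(C_1m/\eta)}{M-2\delta_1}>m,\qquad \chi=\log|F/\eta|-m'(M-\Theta).$$
Then $\chi\le0$ on both boundary curves of the ring $\mathcal O=\{|\zeta|<1,\ \Theta>l\}$. Inside $\mathcal O$, the function $\chi$ is subharmonic except at the poles, where it is $+\infty$.

We claim that $\chi(-x)\le0$. Suppose not. By the maximum principle, the component of $\mathcal O\cap\{\chi>0\}$ containing $-x$ also contains a pole, which lies in $(b,1)$. Join $-x$ to this pole within the component, and return along the complex conjugate path. By symmetry, $\chi>0$ on the resulting closed curve $\Gamma$. It has odd winding number about $0$ and avoids the slit, so it separates the slit from the unit circle.

Now consider
$$\tilde\chi=\log|\Pi|+m'(M-\Theta)=\log|F\Pi/\eta|-\chi.$$
This function is subharmonic between $\Gamma$ and the circle. It is negative on $\Gamma$ and zero on the circle, so it is nonpositive between them. Its outward flux through the circle is therefore nonnegative. But that flux equals $2\pi(\deg\Pi-m')<0$. This contradiction proves the claim.

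Consequently,
$$|F(-x)|\le\eta\,(C_1m/\eta)^{M(1-\omega_b(r_0))/(M-2\delta_1)},$$
and (c) follows by taking $\delta_1$ small. ∎

The next lemma shows that the exponent in (c) is sharp.

**Lemma 4.** *For every $m\ge1$ there is a real measure $\nu_m$ consisting of $m$ atoms in $(0,b)$, with alternating signs and total variation at most $C$, such that*
$$\Big|\int\varphi\,d\nu_m\Big|\le\frac{\max_{|\zeta|=1}|\varphi|}{\sinh mM}\tag{9}$$
*for every $\varphi$ analytic on the closed disc. For $0<x<1$ it also satisfies*
$$\Big|\int\frac{d\nu_m(t)}{t+x}+\frac1{\cosh(mM\omega_b(x))}\Big|\le\frac1{(1-x)\sinh mM}.\tag{10}$$

*Proof.* The function $T=\cos m\theta$ is real on $(-\infty,1/b)$, so it extends by reflection to an analytic function on the closed disc. On the circle, $|T|\ge\sinh mM$. Its zeros in the disc are the $m$ simple zeros $t_j$ given by $\theta(t_j)=(j-\frac12)\pi/m$. The values $T'(t_j)$ alternate in sign, and $|T'(t_j)|=m\theta'(t_j)\ge m\pi/\Lambda_b$.

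Take $\nu_m=\sum_j\delta_{t_j}/T'(t_j)$. Equations (9) and (10) follow from the residue theorem applied to $\varphi/T$ and to $1/((\zeta+x)T)$. ∎

### C. Upper bounds

Let $a=f\alpha$ for Theorem 1. For Theorem 2, let $a=\alpha$ and $n=p$. Choose $1/\sqrt a<R_1<R_2$, with $R_2$ close to $1/\sqrt a$, and a large constant $R_3$. Put
$$\mathcal A=\{R_1\le|s|\le R_3\},\qquad \ell=(R_2-R_1)/(7K).$$

A *candidate* is a probability measure $\rho'$ with nonnegative nodes $0,h_1',\dots,h_K'$ and mean at most $L$. Let $\mathcal D(\rho')$ be the supremum in Eq. (6), computed with $\rho'$ and its nodes. Choose a candidate $\hat\rho$ that minimizes $\mathcal D$ up to $1/N$. Since $\mathcal D$ is upper semicontinuous, rational nodes and weights suffice, so the choice can be made measurably.

By Lemma 1, both $\mathcal D(\rho)$ and $\mathcal D(\hat\rho)$ are $O_P(K^3/\sqrt N)$. Hence
$$\sup_{[R_1,R_3]}|G_{\hat\rho}-G_\rho|=O_P(K^3/\sqrt N).\tag{11}$$

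The two measures have at most $m=2K+1$ nodes between them. Some $R\in[R_1,R_2]$ is therefore at distance at least $\ell$ from every node. Lemma 3 applies to
$$F(\zeta)=R\,(G_{\hat\rho}-G_\rho)(-R\zeta),\qquad\eta=O_P(K^3/\sqrt N),\tag{12}$$
where $\nu$ is the image of $\hat\rho-\rho$ under $h\mapsto h/R$.

*Attainability in Theorem 1.* Take $\hat\varepsilon=\mathcal E(\hat\rho)/2$. By Lemma 2 and Eq. (7), it suffices to bound $G_{\hat\rho}-G_\rho$ on $[s_0,s_2]$. If $r>1$, we may take $R_1<s_0$ by Eq. (8), and then Eq. (11) suffices.

If $r\le1$, the remaining interval is $[s_0,R_1]$. Apply Lemma 3 with $r_0=s_0/R_2$ and $\eta=N^{-1/2+\delta}$, which is valid with probability tending to one.

- If $\kappa=0$, part (a) gives the bound $N^{-1/2+\delta+o(1)}$.
- For any $\kappa$, part (b) gives $C\eta^{\omega_1(r_0)-\delta}$.
- If $0<\kappa<\infty$, fix $b'\in(b,1)$. Then $2\kappa M(b')<1/2$, so for small $\delta$ part (c) applies with $b'$. It gives $CK\eta^{\omega_{b'}(r_0)-\delta}$.

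Let $\delta\downarrow0$, $R_2\downarrow1/\sqrt a$ and $b'\downarrow b$. Then $r_0\to r$, and every exponent below the stated value is attainable. The case $r=1$ is covered because $\omega_1(1)=1$. ∎

*Attainability in Theorem 2.* Adding a vector of $V^\perp$ to $y$ changes neither $e^{\rm T}y$ nor $y^{\rm T}Hy$. In minimizing $y^{\rm T}Hy$, we may therefore replace $|y|^2=\tau$ by $|y|^2\le\tau$. Convex duality gives
$$\varepsilon^{\rm OR}=\frac p{2N}\left(\tau+\Phi(\rho)\right),\qquad \Phi(\rho)=\sup_{s>0}\left[B_\rho(s)-(\tau-1)s\right].\tag{13}$$
We estimate this by substituting $\hat\rho$ for $\rho$.

Let $\sigma=N^{-1/(4K)}$. By Eq. (3) and the monotonicity of $B$, restricting the supremum to $[\sigma,R_3]$ changes it by at most $(\tau-1)\sigma$, for both measures. Equation (11) controls $[R_1,R_3]$. For $\sigma\le s\le R_1$, Eq. (12) and Lemma 3(a) give
$$|G_{\hat\rho}(s)-G_\rho(s)|\le\frac{C\eta}{s}\prod_{j=1}^K\frac1{\min(s+h_j,1)\,\min(s+\hat h_j,1)}.$$

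By Eq. (3), $1/G_\rho(s)\le C\min(s+\max_jh_j,1)$, and likewise for $\hat\rho$. Division by $G_\rho G_{\hat\rho}$ thus cancels two factors of the product. Hence
$$|B_{\hat\rho}(s)-B_\rho(s)|\le C\eta\,\sigma^{1-2K}=O_P(\sigma).\qquad∎$$

### D. Markets that cannot be told apart

**Lemma 5.** *Fix $a>0$, $0<\bar h<1/\sqrt a$ and $C_0$, and let $n=aN+O(1)$. Let $\rho_\pm=\sum_{j=0}^kc_j^\pm\delta_{h_j^\pm}$ be probability measures, depending on $N$, with*
$$h_0^\pm=0,\qquad0\le h_j^\pm\le\bar h,\qquad 1\le k\le C_0\log N,\qquad\sum_j|h_j^+-h_j^-|\le C_0.$$
*Suppose that, uniformly over $\varphi$ analytic on $\{|h|\le\bar h\}$,*
$$\Big|\int\varphi\,d(\rho_+-\rho_-)\Big|\le o(N^{-1/2})\max_{|h|\le\bar h}|\varphi|.\tag{14}$$
*Put $d_N=N^{-1/2}\log^3N$. For large $N$ there are two priors on matrices $H\succeq0$ of rank at most $k$, with the following properties.*

1. *Under the prior $\pm$, the matrix $H$ is within $Cd_N$ in operator norm of a positive semidefinite matrix with spectral measure $\rho_\pm$.*
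2. *The resulting laws $P_\pm$ of $n$ scenarios satisfy $\int\min(dP_+,dP_-)\ge c$.*

*Proof.* We omit the sign when only one prior is involved.

*Construction.* For $U=(u_0,\dots,u_k)$ in the set $\mathcal U=\{\|U^{\rm T}U-I\|\le d_N\}$, define
$$\Sigma_U^{-1}=I-\sum_j\frac{h_j}{1+h_j}u_ju_j^{\rm T},\qquad v=\sum_j\sqrt{c_j}\,u_j.$$
Draw $U$ with density proportional to
$$\mathbf 1_{\mathcal U}(U)\,(\det\Sigma_U)^{n/2}\exp\Big[-\frac N2\sum_j(1+ah_j)|u_j|^2\Big].$$
Given $U$, let $X$ have $n$ independent $\mathcal N(0,\Sigma_U)$ columns, and put $J=XX^{\rm T}/N$.

Fix a measurable choice of an orthogonal matrix $O=O(v)$ with $Ov=|v|e$. The market is $I+H=O\Sigma_UO^{\rm T}$, and its scenarios are the columns of $OX$. Replacing $U$ by the orthonormal frame $U(U^{\rm T}U)^{-1/2}$ moves $\Sigma_U$ and $v/|v|$ by at most $Cd_N$. A further rotation through an angle of at most $Cd_N$ gives property 1.

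The scenarios are a function of $(X,v)$, so it suffices to prove property 2 for this pair. The determinant in the prior cancels the one in the likelihood. If $p_0$ denotes the standard Gaussian density, the joint density of $(X,U)$ is therefore proportional to
$$p_0(X)\,\mathbf 1_{\mathcal U}(U)\prod_j\exp\Big[-\frac N2u_j^{\rm T}A_{h_j}(J)u_j\Big],\qquad A_h(\lambda)=1+ah-\frac{h\lambda}{1+h}.\tag{15}$$

*A typical set of data.* We have
$$\frac1{A_h(\lambda)}=\frac{1+h}{1+(1+a-\lambda)h+ah^2}.$$
For $\lambda\in[\lambda_-,\lambda_+]$, both roots of the denominator have modulus $1/\sqrt a$. Also $1/A_h(0)=1/(1+ah)$. Let $S$ be the interval $[\lambda_--\delta_0,\lambda_++\delta_0]$, together with $0$ if $a<1$. For small fixed $\delta_0>0$:

- $1/A_h(\lambda)$ is analytic and bounded in $|h|\le\bar h$, uniformly in $\lambda\in S$;
- $c\le A_h(\lambda)\le C$ for $0\le h\le\bar h$ and $0\le\lambda\le\lambda_++\delta_0$.

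Let $\mathcal G$ be the set of $X$ for which the spectrum of $J$ lies in $S$ and
$$\sup_{0\le h\le\bar h}\left|N^{-1}{\rm tr}\,A_h(J)^{-1}-1\right|\le CN^{-1/2}.\tag{16}$$
We claim that $P(\mathcal G\mid U)\to1$ uniformly on $\mathcal U$.

Write $X=\Sigma_U^{1/2}Z$. Since $Z^{\rm T}\Sigma_UZ\succeq Z^{\rm T}Z$ and these matrices have equal rank, the Fact bounds the nonzero eigenvalues of $J$ from below. For the upper edge, take a real $s<-1/\sqrt a$ with $z_a(s)<\lambda_++\delta_0$. Then $\|\Sigma_U-I\|\le\bar h+o(1)<|s|$. With probability tending to one, both $W-z_a(s)$ and the complement (5) are negative definite, so $J\prec z_a(s)I$.

Finally, Eq. (4) at $s=-1/(ah)$ gives $\int A_h^{-1}d{\rm MP}_a=1$. The Fact gives Eq. (16) for the block $W$. By interlacing, passing from $W$ to $J$ changes the trace by $O(k)$. This proves the claim.

*The law of $v$ given $X$.* For $X\in\mathcal G$, let $\Gamma_X$ be the law under which the $u_j$ are independent, with $u_j\sim\mathcal N(0,(NA_{h_j}(J))^{-1})$. By Eq. (16), the mean of $\|U^{\rm T}U-I\|_F^2$ under $\Gamma_X$ is $O(k^2/N)$. Hence $\Gamma_X(\mathcal U)=1-o(1)$, uniformly on $\mathcal G$.

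By Eq. (15), the law of $U$ given $X$ is $\Gamma_X$ conditioned on $\mathcal U$. So, up to $o(1)$ in total variation, $v$ given $X$ has law
$$\mathcal N(0,C_\pm/N),\qquad C_\pm=\int A_h(J)^{-1}d\rho_\pm(h).$$
The matrices $C_\pm$ commute and have eigenvalues in $[c,C]$. By Eq. (14), corresponding eigenvalues differ by $o(N^{-1/2})$. The relative entropy of the two Gaussian laws is thus $N\cdot o(1/N)$. By Pinsker's inequality, the two conditional laws of $v$ are $o(1)$ apart in total variation, uniformly on $\mathcal G$.

*The law of $X$.* Let $q_\pm$ be the marginal densities of $X$. Integrating Eq. (15) gives, on $\mathcal G$,
$$\log\frac{q_+}{q_-}={\rm const}+{\rm tr}\,\psi(J)+o(1),\qquad\psi=\frac12\sum_j\left(\log A_{h_j^-}-\log A_{h_j^+}\right).\tag{17}$$
On $[0,\lambda_++\delta_0]$ we have $|\psi'|\le C\sum_j|h_j^+-h_j^-|\le C$. Extend $\psi$ as a constant to the right of this interval, so that $x\mapsto\psi(x^2)$ is also Lipschitz. By the Hoffman–Wielandt inequality for singular values, ${\rm tr}\,\psi(J)$ is a $C$-Lipschitz function of $Z$. The Gaussian Poincaré inequality then bounds its variance given $U$ by $C$, as in Ref. [20].

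Its mean given $U$ depends only on the eigenvalues of $\Sigma_U$. For two diagonal covariances $\Sigma,\Sigma'$, Lidskii's inequality bounds the difference of the means by
$$\frac CN\,\mathbb E\|Z^{\rm T}(\Sigma-\Sigma')Z\|_1\le C\sum_i|\Sigma_{ii}-\Sigma'_{ii}|,$$
where $\|\cdot\|_1$ is the trace norm. Across all $U\in\mathcal U$ and both signs, this is at most $C(C_0+kd_N)=O(1)$.

By Chebyshev's inequality, there is a set $\mathcal G'\subset\mathcal G$, of probability at least $1/2$ under both laws, on which ${\rm tr}\,\psi(J)$ varies by at most $C$. By Eq. (17), $q_+/q_-$ varies on $\mathcal G'$ by a bounded factor. Integration over $\mathcal G'$ then shows that $c\le q_+/q_-\le C$ there. Hence $\int_{\mathcal G'}\min(q_+,q_-)\ge c$. Together with the bound on the conditional laws of $v$, this proves property 2. ∎

By property 2, no test between $P_+$ and $P_-$ has both error probabilities tending to zero.

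### E. Lower bounds

*Cases 2 and 3 of Theorem 1.* Let $a=f\alpha$, and put $b=1$ in case 3. Fix $b'\in(0,b)$. Since $r<1$, we can also fix $\bar h\in(s_0,1/\sqrt a)$. For small $\delta>0$ set
$$k=\left\lceil\frac{(1+\delta)\log N}{4M(b')}\right\rceil,\qquad m=2k.$$
Then $k\le K$ for large $N$, and $\sinh(mM(b'))$ is of order $N^{(1+\delta)/2}$.

Take $\nu_m$ from Lemma 4 with $b'$ in place of $b$. Let $\nu^\pm$ be the images of its positive and negative parts under $t\mapsto\bar ht$, and let $|\nu^\pm|$ be their masses. For a small constant $\xi>0$ put
$$\rho_\pm=\xi\nu^\pm+\left(1-\xi|\nu^\pm|\right)\delta_0.$$
Each measure has $k$ nonzero nodes. The two sets of nodes interlace, so $\sum_j|h_j^+-h_j^-|\le\bar h$. Equation (9), applied to $\varphi(\bar h\zeta)-\varphi(0)$, gives Eq. (14). Thus Lemma 5 applies.

Since $\int h\,d\rho_\pm\le C\xi$, both priors are supported in $\mathcal M$ when $\xi$ is small. By Eq. (3), for small $\xi$ the maximizers of $\Psi_{\rho_\pm}$ also lie in $[s_0,s_0+\delta]$. We may assume $s_0+\delta<\bar h$. On this interval, Eqs. (9) and (10) give
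$$G_{\rho_-}(s)-G_{\rho_+}(s)\ge cN^{-\gamma'},\qquad\gamma'=\frac{1+\delta}2\,\omega_{b'}\!\left(\frac{s_0+\delta}{\bar h}\right).$$
Evaluating $\Psi_{\rho_+}$ at a maximizer of $\Psi_{\rho_-}$ gives
$$\mathcal E(\rho_+)-\mathcal E(\rho_-)\ge cN^{-\gamma'}.$$

For small $\delta$ we have $\gamma'<1/2$. By Lemma 2, Eq. (7) and property 1, under the respective priors $2\varepsilon$ equals $\mathcal E(\rho_\pm)$ up to an error $o(N^{-\gamma'})$ in probability. A forecast attaining an exponent above $\gamma'$ would therefore distinguish $P_+$ from $P_-$ with vanishing error. Hence $\gamma_*\le\gamma'$. Letting $\delta\downarrow0$, $\bar h\uparrow1/\sqrt a$ and $b'\uparrow b$ gives $\gamma_*\le\omega_b(r)/2$. ∎

The inequality $\gamma'<1/2$ can be arranged however small $b'$ is. Thus, for $\kappa>0$, the threshold $f=1-1/\tau$ persists even when $\|H\|$ is known to be below an arbitrarily small positive constant.

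*Case 1 of Theorem 1.* Suppose that some $\gamma>1/2$ is attainable, and take $H=0$. Resampling unobserved scenarios leaves the forecast unchanged, so it changes $\varepsilon$ by $o(N^{-1/2})$ in probability. Since $\varepsilon$ is symmetric in the scenarios, the same holds for any block of at most $p-n$ scenarios. A bounded number of such blocks covers all scenarios. Two independent copies of $\varepsilon$ therefore differ by $o(N^{-1/2})$, and there are constants $\varepsilon_N$ with
$$\sqrt N(\varepsilon-\varepsilon_N)\to0\quad\text{in probability}.\tag{18}$$

Now take $H=tN^{-1/2}ee^{\rm T}$, with $t>0$ fixed. This changes only the variance of the $p$ normal variables $e^{\rm T}x_\mu$, and the $\chi^2$ divergence from $H=0$ stays bounded. So Eq. (18) holds in this market too.

Apply Lemma 2 with $K=1$ to both markets. For large $N$ it follows that
$$|\mathcal E(\delta_{t/\sqrt N})-\mathcal E(\delta_0)|\le C/\sqrt N,$$
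with $C$ independent of $t$. But evaluation at $s_0$ shows that this difference is at least $(\alpha-1/s_0)t/\sqrt N$. For large $t$ this is a contradiction. ∎

*Lower bound in Theorem 2.* For $\sigma>0$ let
$$\rho_+=2^{1-2K}\sum_{j\ {\rm even}}\binom{2K}j\delta_{j\sigma},\qquad\rho_-=2^{1-2K}\sum_{j\ {\rm odd}}\binom{2K}j\delta_{j\sigma}.$$
Each has $K$ nonzero nodes. By scaling, $\Phi(\rho_\pm)=\sigma\Phi_\pm$, where $\Phi_\pm$ are the values at $\sigma=1$. At $\sigma=1$,
$$G_{\rho_+}(s)-G_{\rho_-}(s)=\frac{2^{1-2K}(2K)!}{s(s+1)\cdots(s+2K)}>0.$$
Thus $1/G_{\rho_+}(s)-\tau s<1/G_{\rho_-}(s)-\tau s$ for all $s\ge0$, where the values at $0$ are taken as limits. Both suprema are attained, so $\Phi_+<\Phi_-$.

Now take $\sigma=\max(\sqrt{\delta_N},1/\log N)\,N^{-1/(4K)}$, and fix $\bar h\in(0,1/\sqrt\alpha)$. The integral $\int\varphi\,d(\rho_+-\rho_-)$ is a finite difference of order $2K$. It is therefore $O(\sigma^{2K})\max|\varphi|=o(N^{-1/2})\max|\varphi|$, and Lemma 5 applies with $a=\alpha$. For large $N$ the priors lie in $\mathcal M$.

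The risk $\varepsilon^{\rm OR}$ is Lipschitz in $H$, and $d_N=o(\sigma)$. By Eq. (13), its values under the two priors are separated by at least $c\sigma$. An estimator with error $\delta_NN^{-1/(4K)}=o(\sigma)$ would distinguish the priors, contrary to Lemma 5. ∎

## IV. Numerical Evaluation

Table I evaluates the formula of Theorem 1 at $\tau=2$. No simulation is involved. The entries are the same for every $\alpha>1/2$ and every $L>0$.

**Table I.** The exponent $\gamma_*$ at $\tau=2$.

| Observed fraction $f$ | $\kappa=0$ | $\kappa=0.05$ | $\kappa=0.1$ | $\kappa=\infty$ |
|---|---|---|---|---|
| 0.05 | 0.500 | 0.389 | 0.337 | 0.326 |
| 0.10 | 0.500 | 0.422 | 0.384 | 0.375 |
| 0.25 | 0.500 | 0.466 | 0.449 | 0.445 |
| 0.40 | 0.500 | 0.489 | 0.484 | 0.482 |
| $0.5\le f<1$ | 0.500 | 0.500 | 0.500 | 0.500 |

In these examples, $0.1\log N$ factors already cause most of the loss that any $N^{o(1)}$ factors can cause.

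The threshold has a familiar form in one special case. For $\alpha>1$ and $\Sigma=I$, the optimum under the budget constraint alone has concentration $\tau=\alpha/(\alpha-1)$ [5,6]. At this concentration the critical fraction is $1/\alpha$. It corresponds to $n=N$, the number of scenarios at which $J_n$ becomes invertible.

## V. Summary and Future Work

We have determined how accurately the minimal investment risk under budget and concentration constraints can be forecast in the Gaussian factor markets (2), for $\alpha>1-1/\tau$. A fraction $1-1/\tau$ of the scenarios always gives the optimal exponent $1/2$. With $o(\log N)$ factors, any positive fraction does so. When $K/\log N\to\kappa>0$, every fraction below $1-1/\tau$ costs a power of $N$, which Theorem 1 gives exactly.

Theorem 2 adds a statistical distinction to the comparison in Ref. [6] between the minimal risk and the minimal expected risk. With a single factor, the former can be forecast to $N^{-1/2+o(1)}$ from any positive fraction of the scenarios. The latter has minimax error of order $N^{-1/4}$ even from all of them.

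Several questions remain open. Theorem 1 does not determine factors of size $N^{o(1)}$ or cover $\alpha\le1-1/\tau$, and we have not studied the cost of computing the forecast. It would also be useful to treat unequal and unknown residual variances, non-Gaussian return rates, and a ban on short selling.
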